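# Sharp Competitive Ratios for Online δ-Coverage of Random Streams of Subexponential Length

Claude

*Autonomous unpublished manuscript*

## Abstract

The Approximation Vector Machine (AVM) limits the size of an online kernel model by covering the data with cells of diameter $\delta$ and keeping one core point per cell. We ask how many more cells must be opened on the fly than in hindsight, when the cells have the same shape and size. We consider $T$ points of $\mathbb R^d$ that are i.i.d. or arrive in random order, with $T$ known and $d$ large. For hypersphere cells, the optimal competitive ratio is
$$\Theta\!\left(\frac{d\,\ln(1+\log_d T)}{\ln d}\right)$$
whenever $d\le T\le\exp(d^{1-\kappa})$ for a fixed $\kappa\in(0,1)$. For hypercube cells, it is $\Theta(d\log_dT)$ whenever $d^2\le T\le e^d$. The usual greedy construction can instead store half of the stream when a single cell suffices. Our optimal rules are randomized and are not polynomial-time. If the hyperspheres may be enlarged by a factor $1+\varepsilon$, a variant has ratio $O(\varepsilon^{-1}\ln T)$ in any Hilbert space and runs in polynomial time for fixed $\varepsilon$. For Lipschitz convex losses, all of these rules retain the AVM convergence bound at the radius they use.

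**Keywords:** kernel online learning, model size, core set, online unit covering, random order, competitive analysis

## 1. Introduction

A kernel method trained on a stream may add a support vector at every step, so its memory and prediction time can grow without limit. The Approximation Vector Machine of Le, Nguyen, Nguyen and Phung (2016) prevents this by a geometric device. It covers the instances with cells of diameter $\delta$ and applies each gradient update to the core point of the instance's cell. The diameter controls the optimization gap. The number of cells controls the model size, and it is determined by the data rather than by a preset budget.

This leaves open whether the model is as small as the data permit. Le et al. bound the number of cells by $(4D/\delta)^d$ on a domain of diameter $D$, and they observe that it is often far smaller. Their bound says nothing about the best coverage of the data actually received. That comparison is the *online unit covering* problem. For arbitrary arrival orders, Dumitrescu, Ghosh and Tóth (2018) prove a competitive ratio of $O(1.321^d)$ for hyperspheres. Dumitrescu and Tóth (2017) prove that the deterministic ratio for hypercubes is $2^d$. The convergence theory of AVM, however, concerns randomly sampled data.

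In this paper, we determine the optimal ratio on random streams, up to constant factors, for both cell shapes used by AVM. Let the length $T$ be known, let $d$ be large, and write $T=d^\tau$.

- For hyperspheres and $d\le T\le\exp(d^{1-\kappa})$, with $\kappa\in(0,1)$ fixed, the ratio is $\Theta(d\ln(1+\tau)/\ln d)$. It is *sublinear* in the dimension for streams of polynomial length.
- For hypercubes and $d^2\le T\le e^d$, the ratio is $\Theta(d\tau)$. Its dependence on $\tau$ is exponentially worse than that of hyperspheres.

The upper bounds hold for every data set presented in random order. The lower bounds hold for i.i.d. data and for rules with unlimited time and memory.

The optimal rules learn where to put core points from the instances that they have failed to cover. They are not polynomial-time. For hyperspheres enlarged by a fixed factor $1+\varepsilon$, we give a polynomial-time rule whose ratio does not depend on the dimension. Our lower bounds concern coverages and do not apply to every method of sparsifying a kernel model.

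Section 2 discusses earlier work. Section 3 recalls AVM, Section 4 states the problem, and Section 5 examines the greedy construction. Section 6 presents the new rules, and Section 7 gives the matching lower bounds. The proofs are in the appendices.

## 2. Related Work

Three lines of research bear on our results.

*Sparse Online Kernel Learning.* Budgeted methods remove, project or merge support vectors when a preset limit is reached (Dekel et al., 2005; Wang et al., 2012). The Projectron (Orabona et al., 2009) and AVM let the model size follow the data. We keep the AVM update and change how its core points are chosen.

*Online Covering.* Charikar et al. (2004) introduced online unit covering. Besides the bounds quoted above, Dumitrescu, Ghosh and Tóth (2018) prove a deterministic lower bound of $d+1$ for hyperspheres under adversarial order. Dumitrescu and Tóth (2017) obtain a randomized ratio $O(d^2)$ for hypercubes when all instances have integer coordinates.

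The closest work is that of Gupta, Kehne and Levin (2021). Their learn-or-cover algorithm is $O(\ln(NT))$-competitive for set cover in random order, with $T$ elements and $N$ given sets. Gupta, Molinaro and Russo (2025) develop its connection with online learning. Lemma 5 below is a version of this principle.

In our problem there is a continuum of cells. They induce only $T^{O(d)}$ subsets of the data, but these subsets depend on points that have not yet arrived. Even if the subsets were supplied in advance, the general theorem would give only $O(d\ln T)$. Our contribution is the construction of online candidates with the optimal description length, together with matching lower bounds.

*Core Sets and Sequential Covers.* Our hypersphere candidates start with the Frank–Wolfe iteration for enclosing balls (Bădoiu and Clarkson, 2003; Clarkson, 2010). Indexing candidates by the rounds in which they update follows Ben-David, Pál and Shalev-Shwartz (2009). Combining a sparse approximation with a volumetric correction is familiar from entropy estimates for convex hulls (Carl and Pajor, 1988). Our hypercube candidates are related to the stochastic sequential covers of Wu et al. (2023). The hypercube lower bound uses nested scales, as does the adversarial construction of Dumitrescu and Tóth.

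## 3. Approximation Vector Machines

Let $K(x,x')=\psi(\|x-x'\|^2)$ be a positive semi-definite kernel with feature map $\Phi$, where $\psi$ is decreasing and $\psi(0)=1$. Let the loss $l(\cdot,y)$ be convex and $1$-Lipschitz. This includes the Hinge, smooth Hinge, Logistic, $\ell_1$ and insensitive losses. The objective is
$$f(w)=\frac\lambda2\|w\|^2+\mathbb E\,l(\langle w,\Phi(x)\rangle,y),$$
and its minimizer is $w^*$.

On receiving $(x_t,y_t)$, AVM takes a subgradient $\alpha_t$ of $l(\cdot,y_t)$ at $\langle w_t,\Phi(x_t)\rangle$. It then finds the core point $c_t$ of a cell containing $x_t$. We use the version that approximates in every round:
$$w_1=0,\qquad w_{t+1}=\Big(1-\frac1t\Big)w_t-\frac{\alpha_t}{\lambda t}\Phi(c_t).$$
The following is Theorem 5(iii) of Le et al. (2016), with explicit constants for these losses.

**Proposition 1.** *Suppose that the examples are i.i.d. and that the core points are chosen online with $\|x_t-c_t\|\le r$. Then $\bar w_T=T^{-1}\sum_{t\le T}w_t$ satisfies*
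$$\mathbb Ef(\bar w_T)-f(w^*)\le\frac{2(1+\ln T)}{\lambda T}+\frac2\lambda\sqrt{2-2\psi(r^2)}.\tag{1}$$

The coverage enters (1) only through $r$. Among coverages with a given $r$, we therefore want the one with the fewest cells.

## 4. Problem Setting

A *cell* is a closed Euclidean ball or a closed axis-parallel cube of diameter $\delta$. Its *core point* is its centre. After rescaling, the cells are the unit balls $B(z)$ of $\|\cdot\|_2$ or of $\|\cdot\|_\infty$. A norm without a subscript is the Euclidean or Hilbert norm.

**Definition 2** (*coverage rule*). A coverage rule is given $T$ and receives $x_1,\dots,x_T$ one at a time. It may open cells with arbitrary centres and may use randomness. The instance $x_t$ must be covered by the end of round $t$. Cells are never moved or deleted. We write $M_T$ for the number of cells opened.

**Definition 3** (*competitive ratio*). For a multiset $X$ of $T$ points, let $\mathrm{OPT}(X)$ be the least number of cells that cover it. A rule has ratio $\rho$ if, for every such $X$ presented in uniformly random order,
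$$\mathbb E M_T\le\rho\,\mathrm{OPT}(X).$$
The infimum of these ratios over all rules is denoted by $\rho_2(d,T)$ for hyperspheres and by $\rho_\infty(d,T)$ for hypercubes.

An i.i.d. sample is in uniformly random order once its multiset is given. A rule of ratio $\rho$ therefore satisfies $\mathbb EM_T\le\rho\,\mathbb E\,\mathrm{OPT}(X)$ under every distribution.

A rule has *slack* $\varepsilon$ if its cells have radius $1+\varepsilon$, while $\mathrm{OPT}$ still refers to radius $1$. There is no slack unless we say so. Throughout,
$$\tau=\frac{\ln T}{\ln d},\qquad H_n=\sum_{j=1}^n\frac1j,\qquad H_0=0.$$

## 5. Greedy Construction of δ-Coverage

Call an instance a *miss* if it is uncovered when it arrives. Algorithms 3 and 4 of Le et al. open one cell centred at each miss. Random arrival does not make this construction competitive.

**Proposition 4.** *Let $d\ge3$ and $T\le e^{d/8}$. For either cell shape, there is a distribution supported in a single cell on which every rule whose core points are observed instances has $\mathbb EM_T\ge T/2$.*

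The comparison is at equal radius, and hence at the same bound (1). With twice the radius, the greedy rule opens at most $\mathrm{OPT}$ cells, because no two of its centres lie in the same optimal cell. To keep the radius, a rule must infer core points that have not appeared in the stream.

## 6. Learned δ-Coverage for Random Streams

We first describe a general rule and then specialize it to the two shapes.

### 6.1 Learning from the Misses

Let $a_1,\dots,a_S$ be the misses in order of arrival. A *candidate* $e$ is a procedure that proposes a centre $z_s(e)$ as a function of $a_1,\dots,a_{s-1}$. The rule takes four inputs:

- a prior $\pi$ on candidates;
- a multiplier $\theta>1$;
- a scoring region $D(z)$ for every centre $z$;
- a random displacement $\zeta$ such that $\mathbb P\big(x\in B(z+\zeta)\big)\ge p$ whenever $x\in D(z)$.

Here $B(\cdot)$ denotes the rule's own cells, which are enlarged if it has slack.

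> **Algorithm 1: Learned δ-coverage.**
>
> Set $s=0$ and $G_0(e)=0$ for every candidate $e$. Whenever a miss $x_t$ arrives:
>
> 1. Increase $s$ by one, set $a_s=x_t$, and open $B(a_s)$.
> 2. Draw $e$ from $q_s(de)\propto\theta^{G_{s-1}(e)}\pi(de)$.
> 3. Draw a fresh $\zeta$ and open $B(z_s(e)+\zeta)$.
> 4. For every candidate $e$, set $G_s(e)=G_{s-1}(e)+\mathbb I\{a_s\in D(z_s(e))\}$.

The algorithm opens at most $2S$ cells. Its total weight after $s$ misses is $W_s=\int\theta^{G_s(e)}\pi(de)\ge1$.

**Lemma 5.** *Under random order, $\mathbb E\ln W_S\le(\theta-1)H_T/p$.*

The weight grows quickly only when a sampled cell is likely to cover much of the remaining uncovered data, and this cannot happen often. It remains to choose a prior under which many misses in one optimal cell force $W_S$ to be large.

### 6.2 Hypersphere Cells

Fix an integer $m\ge1$ and a number $\varepsilon\in(0,1]$. Let
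$$D(z)=\{x:\|x-z\|^2\le1+\varepsilon\}.$$
A candidate is a pair $(I,\xi)$. The set $I$ is uniform among the nonempty subsets of $\{1,\dots,T\}$ of size at most $m$. Independently, $\xi\sim\mathcal N(0,\frac4{md}\mathrm{Id})$.

The candidate uses only the misses whose indices lie in $I$. Call them $b_1,b_2,\dots$. It computes
$$v_1=b_1,\qquad v_{j+1}=v_j+\frac2{j+3}(b_{j+1}-v_j).\tag{2}$$
Before it has seen $b_1$, it proposes the origin. Afterwards it proposes its latest iterate. Once it has computed $v_m$, it proposes $v_m+\xi$ from then on.

The displacement $\zeta$ is uniform on the sphere of radius $\sqrt\varepsilon$. Only the scoring region is enlarged, and the opened cells have radius exactly $1$.

**Theorem 6.** *Fix $\kappa\in(0,1)$ and let $d$ be sufficiently large.*

*i) Suppose that $d\le T\le\exp(d^{1-\kappa})$. With $m=\lceil d/\ln T\rceil$, $\varepsilon=\kappa\ln d/(2d)$ and $\theta=d^{\kappa/2}$, Algorithm 1 has ratio*
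$$O_\kappa\!\left(\frac{d\ln(1+\tau)}{\ln d}\right).$$

*ii) For every $T$, the choice $m=1$, $\varepsilon=1/d$, $\theta=2$ gives ratio $O(d\ln d+\ln T)$.*

**Remark 7.** Each factor in part i) has a simple source. Naming $m$ misses costs $O(d)$ nats and locates an optimal centre to squared error $O(\ln T/d)$. Reducing this error to $O(\ln d/d)$ costs a further $O(d\ln(1+\tau))$ nats. Each correctly predicted miss earns $\ln\theta=\Theta(\ln d)$ nats.

With slack, neither random vector is needed and the dimension disappears.

**Theorem 8.** *Let the data lie in any real Hilbert space, and allow slack $\varepsilon\in(0,1]$. With $m=\lceil1+4/\varepsilon\rceil$, $\xi=\zeta=0$ and $\theta=1+1/\varepsilon$, Algorithm 1 has ratio*
$$O\!\left(\frac1\varepsilon\Big(1+\frac{\ln T}{\ln(1+1/\varepsilon)}\Big)\right).$$

### 6.3 Hypercube Cells

Take $D(z)=B(z)$, $\zeta=0$ and $p=1$. A candidate consists of a uniform index $s_0\in\{1,\dots,T\}$ and a supply of independent fair bits. It proposes the origin until it has seen $a_{s_0}$. From then on it maintains, for each coordinate $i$, an interval $I_i$ of possible centre coordinates. Initially,
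$$I_i=[a_{s_0,i}-1,\ a_{s_0,i}+1].$$

Whenever $I_i$ is created or changed, a fresh bit selects $\inf I_i$ or $\sup I_i$ as the $i$th coordinate of the proposal.

A later miss $a$ *cuts* coordinate $i$ if, for $J=[a_i-1,a_i+1]$, both $I_i\cap J$ and $I_i\setminus J$ are nonempty. Both sets are then intervals, since $I_i$ has length at most $2$. A fresh bit decides which of them replaces $I_i$.

**Theorem 9.** *For all $d\ge2$ and all $T$, Algorithm 1 with these candidates and $\theta=d$ has ratio at most $2+10\,dH_T/\ln d$.*

### 6.4 Upper Bound on the Model Size

Every AVM iterate, and hence their average, is supported on the core points. Proposition 1 therefore has the following consequence.

**Corollary 10.** *Under the assumptions of Section 3, run AVM on $T$ i.i.d. examples with the rule of Theorem 6 or Theorem 9, and let $\rho$ be its ratio. Then (1) holds with $r=\delta/2$, and the expected model size is at most $\rho\,\mathbb E\,\mathrm{OPT}(X)$. For the rule of Theorem 8, the same holds with $r=(1+\varepsilon)\delta/2$.*

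For example, take the hypersphere distribution of Proposition 4 and let $T\ge d$ be polynomial in $d$. The expected number of core points falls from at least $T/2$ to $O(d/\ln d)$, with the same bound on the optimization gap.

### 6.5 Complexity Analysis

All scores can be recomputed from the misses, so each rule needs to retain only $O(M_T)$ points between rounds. An instance that is already covered costs at most $M_T$ distance computations, as in the greedy construction.

The expensive operation is Step 2, which is performed only at misses. We claim no polynomial bound on its cost for Theorems 6 and 9.

For Theorem 8, the proposal and score at miss $s$ depend only on $I\cap\{1,\dots,s-1\}$. There are at most $s^m$ such sets, and their prior probabilities are normalized sums of binomial coefficients. Step 2 thus takes $(M_T+1)^{O(1/\varepsilon)}$ arithmetic operations. It uses only inner products, so it can also be run in a kernel feature space.

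## 7. Optimality of the Learned Coverage

The following bounds place no restriction on computation or memory. The letter $c$ denotes a positive absolute constant.

**Theorem 11.** *Let $d$ be sufficiently large and let $T\ge d$. Consider any hypersphere rule with slack at most $\ln d/(3d)$. There are an integer $k$ and a distribution supported in $k$ unit cells such that, on $T$ i.i.d. samples,*
$$\mathbb EM_T\ge c\,k\,d\,\min\Big\{1,\frac{\ln(1+\tau)}{\ln d}\Big\}.$$

**Remark 12.** The distribution is a mixture of $k$ random spherical caps whose total area is inverse polynomial in $d$. However large $k$ is, one sample then carries only $O(\ln d)$ nats about the caps. But the caps shrink as $k$ grows, so a useful cell must be aimed more precisely. This is the source of the factor $\ln(1+\tau)$.

**Theorem 13.** *Let $d$ be sufficiently large and let $d^2\le T\le e^d$. For every hypercube rule, there is a distribution supported in one cell such that $\mathbb EM_T\ge c\,d\tau$ on $T$ i.i.d. samples.*

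Combining Theorems 6, 9, 11 and 13 gives our main result.

**Theorem 14.** *Fix $\kappa\in(0,1)$. For all sufficiently large $d$,*
$$\rho_2(d,T)=\Theta_\kappa\!\left(\frac{d\ln(1+\tau)}{\ln d}\right)\quad\text{if }\ d\le T\le\exp(d^{1-\kappa}),$$
$$\rho_\infty(d,T)=\Theta(d\tau)\quad\text{if }\ d^2\le T\le e^d.$$

Theorem 8 is also sharp when the length of the stream is polynomial in $1/\varepsilon$.

**Corollary 15.** *Fix $A\ge2$. For sufficiently small $\varepsilon$, $d\ge\varepsilon^{-2}$ and $\varepsilon^{-2}\le T\le\varepsilon^{-A}$, the optimal ratio for hyperspheres with slack $\varepsilon$ is $\Theta_A(1/\varepsilon)$.*

| Cells | Arrival order and rule | Ratio | Source |
|---|---|---|---|
| Hyperspheres | Adversarial, deterministic | Between $d+1$ and $O(1.321^d)$ | Dumitrescu et al. (2018) |
| Hypercubes | Adversarial, deterministic | $2^d$ | Dumitrescu and Tóth (2017) |
| Either shape | Random, greedy | At least $T/2$ | Proposition 4 |
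| Hyperspheres | Random, optimal | $\Theta(d\ln(1+\tau)/\ln d)$ | Theorem 14 |
| Hypercubes | Random, optimal | $\Theta(d\tau)$ | Theorem 14 |

*Table 1: Competitive ratios without slack. The last three rows hold in the ranges of $T$ given in the cited statements.*

## 8. Conclusion

We have determined the cost of constructing a coverage online for random streams in high dimension, in the ranges of $T$ stated in Theorem 14. The resulting rules keep the AVM gap bound and tie its model size to the best coverage in hindsight. Hyperspheres have a smaller optimal ratio than hypercubes, and their ratio grows much more slowly with the length of the stream. We have not determined the sharp ratios for longer streams, or whether a polynomial-time rule can approach them without slack.

## Appendix A. Proofs Regarding AVM and the Greedy Construction

**Proof of Proposition 1.** We have $w_{t+1}=-(\lambda t)^{-1}\sum_{u\le t}\alpha_u\Phi(c_u)$, so $\|w_t\|\le1/\lambda$. The expected loss is $1$-Lipschitz in $w$, so optimality gives $\|w^*\|\le1/\lambda$.

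Put $g_t=\lambda w_t+\alpha_t\Phi(x_t)$, $h_t=\lambda w_t+\alpha_t\Phi(c_t)$ and $\Delta_t=\|w_t-w^*\|^2$. Then $\|h_t\|\le2$ and $\|g_t-h_t\|\le r_\Phi:=\sqrt{2-2\psi(r^2)}$. Expanding $w_{t+1}=w_t-h_t/(\lambda t)$ gives
$$\langle g_t,w_t-w^*\rangle\le\frac{\lambda t}2(\Delta_t-\Delta_{t+1})+\frac2{\lambda t}+\frac{2r_\Phi}\lambda.$$
Given the past, the mean of $g_t$ is a subgradient of $f$ at $w_t$. By strong convexity,
$$\mathbb Ef(w_t)-f(w^*)\le\frac\lambda2\,\mathbb E\big[(t-1)\Delta_t-t\Delta_{t+1}\big]+\frac2{\lambda t}+\frac{2r_\Phi}\lambda.$$
Sum over $t$ and use the convexity of $f$. ∎

Let $Q$ be the uniform distribution on the unit sphere of $\mathbb R^d$. For a unit vector $u$, let $A(u,t)$ be the cap $\{x:\|x\|=1,\ \langle x,u\rangle\ge t\}$, and put $\varphi(t)=Q(A(u,t))$. We need the following standard estimates.

**Lemma 16.** *For $d\ge3$ and $0\le t\le1$,*
$$\varphi(t)\le\tfrac12(1-t^2)^{(d-1)/2}\le e^{-dt^2/2}.$$
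*For sufficiently large $d$ and $0\le t\le d^{-1/4}$,*
$$\varphi(t)\ge\frac{e^{-dt^2/2}}{25(1+t\sqrt d)}.$$

**Proof.** We have $\varphi(t)=c_d\int_t^1(1-s^2)^{(d-3)/2}\,\mathrm ds$, where $c_d$ is the normalizing constant. Substitute $1-s^2=(1-t^2)(1-v^2)$. Since $s\ge v$, we have $\mathrm ds\le(1-t^2)\,\mathrm dv$. Hence $\varphi(t)\le(1-t^2)^{(d-1)/2}\varphi(0)$. Both upper bounds follow, because $\varphi(0)=1/2$ and $e^{1/2}<2$.

For the lower bound, comparison with a Gaussian integral gives $c_d\ge\sqrt{(d-3)/(2\pi)}\ge\sqrt d/3$ for $d\ge10$. Integrate over $t\le s\le t+1/(\sqrt d+dt)$. On this interval $ds^2/2\le dt^2/2+1$, and $ds^4/2\le1$ for large $d$. The integrand is therefore at least
$$e^{-ds^2/2-ds^4/2}\ge e^{-2}e^{-dt^2/2}.$$
Finally, $3e^2<25$. ∎

**Proof of Proposition 4.** For hyperspheres, use $Q$. Two independent samples are within distance $1$ with probability $\varphi(1/2)\le e^{-d/8}$. For hypercubes, use the uniform distribution on $\{-1,1\}^d$, for which the corresponding probability is $2^{-d}$.

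In both cases, the expected number of instances within distance $1$ of an earlier instance is at most $T^2e^{-d/8}/2\le T/2$. Every other instance is a miss. ∎

## Appendix B. Proofs Regarding the Upper Bounds

Fix the multiset $X$, and treat repeated points as distinct items. Put $k=\mathrm{OPT}(X)$. Fix a partition of $X$ into $k$ *clusters*, each contained in a unit cell.

Let $\mathcal F_{s-1}$ be the history up to the end of the round of miss $s-1$. Let $U_s$ be the set of items that are still uncovered at that time. None of them has arrived yet. Miss $s$ exists exactly when $U_s\ne\emptyset$. The remaining order is uniform, and no cell is opened between misses. Consequently,
$$\text{given }\mathcal F_{s-1},\text{ the miss }a_s\text{ is uniform on }U_s.\tag{3}$$

**Proof of Lemma 5.** Put $y_s=q_s\{e:a_s\in D(z_s(e))\}$. Then $W_s=W_{s-1}(1+(\theta-1)y_s)$, so
$$\ln W_S\le(\theta-1)\sum_{s\le S}y_s.$$

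Let $B_s$ be the cell opened in Step 3. Since $U_{s+1}\subseteq U_s\setminus B_s$,
$$H_{|U_s|}-H_{|U_{s+1}|}\ge\frac{|U_s\cap B_s|}{|U_s|}.$$
Both $q_s$ and the proposals $z_s(e)$ are determined by $\mathcal F_{s-1}$. The conditional mean of the right side is therefore at least
$$\frac p{|U_s|}\sum_{x\in U_s}q_s\{e:x\in D(z_s(e))\}=p\,\mathbb E[y_s\mid\mathcal F_{s-1}],$$
where the equality is (3). Summing over the misses gives $p\,\mathbb E\sum_{s\le S}y_s\le H_T$. ∎

**Lemma 17.** *In a real Hilbert space, let $b_1,\dots,b_j$ lie within distance $1$ of a point $c$. Suppose that the iterates (2) satisfy $b_{i+1}\notin D(v_i)$ for every $i<j$. Then*
$$\|v_j-c\|^2\le\frac4{j+3}\qquad\text{and}\qquad j\le1+\frac4\varepsilon.$$

**Proof.** With $\eta=2/(i+3)$, we have the identity
$$\|v_{i+1}-c\|^2=(1-\eta)\|v_i-c\|^2+\eta\|b_{i+1}-c\|^2-\eta(1-\eta)\|b_{i+1}-v_i\|^2.$$
Put $E_i=(\|v_i-c\|^2+\varepsilon)/(1+\varepsilon)$. Then $E_1\le1$, and the identity gives $E_{i+1}\le(1-\eta)E_i+\eta^2$.

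If $E_i\le4/(i+3)$, then $E_{i+1}\le4(i+2)/(i+3)^2\le4/(i+4)$. By induction,
$$\|v_j-c\|^2+\varepsilon\le\frac{4(1+\varepsilon)}{j+3}.$$
Both claims follow, the first because $4\varepsilon/(j+3)\le\varepsilon$. ∎

**Proof of Theorem 6.**

*The displacement.* Suppose that $0<r=\|x-z\|\le\sqrt{1+\varepsilon}$. Then $x\in B(z+\zeta)$ exactly when the cosine of the angle between $x-z$ and $\zeta$ is at least
$$\frac{r^2+\varepsilon-1}{2r\sqrt\varepsilon}.$$
This expression increases with $r$ and is at most $\sqrt\varepsilon$ at $r=\sqrt{1+\varepsilon}$. If $r=0$, then $x$ is always covered. We may therefore take $p=\varphi(\sqrt\varepsilon)$.

*The weight.* Assume that $\varepsilon m\le8$, and fix an entire run of the algorithm. Some cluster, contained in a cell with centre $c$, has at least $S/k$ misses. Select its first miss. Then select each later miss of this cluster that lies outside $D(v_j)$, where $v_j$ is the current iterate (2). Stop if $m$ misses have been selected. Let $I^*$ be the set of selected indices. Its prior probability is at least $T^{-m}$.

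Until the $m$th selection, the candidate $(I^*,\xi)$ scores on every unselected miss of the cluster, whatever $\xi$ is.

Suppose that an $m$th selection occurs. Lemma 17 gives $\|v_m-c\|^2\le4/m$. Consider the law
$$\nu=\mathcal N\Big(c-v_m,\ \frac\varepsilon{2d}\mathrm{Id}\Big)$$
for $\xi$, and put $\varrho=\varepsilon m/8\le1$. The relative entropy of $\nu$ with respect to the prior law of $\xi$ is
$$\frac d2(\varrho-1-\ln\varrho)+\frac{md}8\|c-v_m\|^2\le\frac d2\ln\frac{8e}{\varepsilon m}.$$

Under $\nu$, the final proposal is $c+g$, where $g$ is symmetric and $\mathbb E\|g\|^2=\varepsilon/2$. Let $a$ be any point of the cluster. By symmetry and Markov's inequality, with probability at least $1/4$ we have both $\langle a-c,g\rangle\ge0$ and $\|g\|^2\le\varepsilon$. In that event $a\in D(c+g)$. Hence the $\nu$-mean of $G_S(I^*,\xi)$ is at least $(S/k-m)/4$.

The variational inequality $\ln\mathbb E_\mu e^F\ge\mathbb E_\nu F-\mathrm{KL}(\nu\|\mu)$ now gives
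$$\ln W_S\ge\frac{\ln\theta}4\Big(\frac Sk-m\Big)-m\ln T-\frac d2\ln\frac{8e}{\varepsilon m}.$$
If fewer than $m$ misses are selected, then $G_S(I^*,\xi)\ge\max\{0,S/k-m\}$ for every $\xi$, and the same inequality holds. It thus holds in every run. By Lemma 5,
$$\frac{\mathbb EM_T}k\le2m+\frac8{\ln\theta}\left(m\ln T+\frac d2\ln\frac{8e}{\varepsilon m}+\frac{\theta H_T}p\right).\tag{4}$$

*The parameters.* In part i), we have $m\ln T\le2d$. It follows that $m\le2d/\ln d$ and $\varepsilon m\le\kappa$. Also $\varepsilon m\ge\kappa/(2\tau)$.

For large $d$, Lemma 16 gives
$$p\ge\frac{d^{-\kappa/4}}{25(1+\sqrt{\ln d})}\ge d^{-\kappa/2}.$$
Hence $\theta H_T/p\le2d^\kappa\ln T\le2d$. The right side of (4) is therefore at most
$$\frac{4d}{\ln d}+\frac{16d}{\kappa\ln d}\Big(4+\frac12\ln\frac{16e\tau}\kappa\Big).$$
Since $\tau\ge1$, this proves part i).

In part ii), Lemma 16 gives $p\ge e^{-1/2}/50$, and (4) is $O(d\ln d+\ln T)$. ∎

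**Proof of Theorem 8.** The cell of radius $1+\varepsilon$ centred at $z$ contains $D(z)$, so $p=1$. Choose $I^*$ as in the preceding proof. By Lemma 17, the selection process could never select more than $m$ misses. The candidate $I^*$ therefore scores on every unselected miss of its cluster, and
$$\ln W_S\ge(S/k-m)\ln\theta-m\ln T.$$
Lemma 5 gives
$$\frac{\mathbb EM_T}k\le2m+\frac{2(m\ln T+H_T/\varepsilon)}{\ln(1+1/\varepsilon)},$$
which is the stated bound. ∎

**Proof of Theorem 9.** Consider cluster $j$, contained in the cube with centre $c$. Let $S_j$ be its number of misses, and suppose first that $S_j\ge1$.

*A successful candidate.* Let $s_0$ be the index of the cluster's first miss. At each cut in coordinate $i$, retain the part containing $c_i$. Let $C_j$ be the total number of cuts in all coordinates. This includes cuts made by misses from other clusters.

If $J=[a_i-1,a_i+1]$ cuts $I_i$, then $J$ contains $\inf I_i$ or $\sup I_i$. Otherwise $J$ would lie strictly between two points at distance at most $2$. Require the endpoint bit preceding this cut to select such an endpoint.

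These requirements fix $s_0$ and $2C_j$ bits, so they have prior probability $T^{-1}4^{-C_j}$.

Now let $a$ be a later miss of the cluster. In each coordinate, $c_i\in J\cap I_i$. If there is a cut, the proposed coordinate lies in $J$ by construction. If there is no cut, then $I_i\subseteq J$, and the closed interval $J$ contains both endpoints of $I_i$. The candidate therefore scores on $a$, and
$$\ln W_S\ge(S_j-1)\ln d-\ln T-C_j\ln4.\tag{5}$$
If $S_j=0$, then (5) holds with $C_j=0$.

*The number of cuts.* The index $s_0$ is a stopping time. Condition on the history through that miss, fix a coordinate $i$, and let $I^0$ be its initial interval.

For an item $x$, let $N_x$ be the set of points of $I^0$ whose membership in $[x_i-1,x_i+1]$ differs from that of $c_i$. This set is empty, an initial segment of $I^0$, or a final segment of $I^0$, and it does not contain $c_i$. The current interval is $I^0$ with the sets $N_a$ of all subsequent misses removed. A miss therefore makes a cut exactly when its segment is nonempty and strictly contains all earlier segments on the same side.

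Fix one side. Its segments are totally ordered by inclusion. Let $V_s\subseteq U_s$ be the set of items that would make a cut on this side at miss $s$. We always have $V_{s+1}\subseteq V_s$.

Conditional on $\mathcal F_{s-1}$ and on $a_s\in V_s$, the miss is uniform on $V_s$ by (3). Put $v=|V_s|$. Only items with strictly larger segments can remain in $V_{s+1}$. Hence $|V_{s+1}|$ is stochastically dominated by a uniform variable on $\{0,\dots,v-1\}$. Moreover,
$$\frac1v\sum_{u=0}^{v-1}H_u=H_v-1.$$
Thus $H_{|V_s|}$ plus the number of cuts already made on this side is a supermartingale. The expected number of these cuts is at most $H_T$. Summing over both sides and all coordinates gives $\mathbb EC_j\le2dH_T$.

Finally, average (5) over the clusters and apply Lemma 5:
$$\frac{\mathbb ES}k\le1+\frac{dH_T+\ln T+2dH_T\ln4}{\ln d}\le1+\frac{5dH_T}{\ln d}.$$
Since $M_T\le2S$, the theorem follows. ∎

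## Appendix C. Proofs Regarding the Lower Bounds

In both proofs we draw the data distribution at random and establish the bound for each fixed value of the rule's random seed. Averaging over the seed and then fixing a suitable distribution gives the stated results.

**Proof of Theorem 11.** All asymptotics are as $d\to\infty$, uniformly in $T\ge d$. Set
$$k=\big\lfloor\min\{T/d,\ e^{d^{1/7}}\}\big\rfloor,\qquad\ell=\ln k+100\ln d,\qquad\gamma=\sqrt{2\ell/d},$$
$$b=\frac{10\ln d}\ell,\qquad\beta=\ln\frac1{2b},\qquad L=\Big\lfloor\frac{d\beta}{1000\ln d}\Big\rfloor,\qquad n=kL.$$
For large $d$, we have $\ell\le d^{1/6}$, $\ln5\le\beta\le\ln d$, $1\le L\le d$ and $n\le T$. By Lemma 16, the cap area $q=\varphi(\gamma)$ satisfies
$$e^{-\ell}/d\le q\le e^{-\ell}.\tag{6}$$

Draw $\mathbf u=(u_1,\dots,u_k)$ independently from $Q$. Let $P_j$ be $Q$ conditioned on $A(u_j,\gamma)$. The data distribution is $P=k^{-1}\sum_jP_j$.

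The cap $A(u_j,\gamma)$ lies in the ball with centre $\gamma u_j$ and radius $\sqrt{1-\gamma^2}$. By rescaling, we may take this to be the cell radius. The support of $P$ is then covered by $k$ cells.

Including the slack, the rule's cells have squared radius at most
$$\Big(1+\frac{\ln d}d\Big)(1-\gamma^2)\le1-\gamma'^2,\qquad\text{where }\gamma'=\sqrt{\gamma^2-\frac{\ln d}d}.$$
If a unit vector $x$ lies in such a cell with centre $z$, then $2\langle x,z\rangle\ge\|z\|^2+\gamma'^2\ge2\gamma'\|z\|$. Each cell therefore meets the sphere inside a cap $A(w,\gamma')$. We call $w$ the *direction* of the cell, and we choose it arbitrarily if the intersection is empty.

*Step 1: a cell is useful only for caps at which it is aimed precisely.* Suppose that $\langle u_j,w\rangle\le a$, where $0\le a\le1$. Every point of $A(u_j,\gamma)\cap A(w,\gamma')$ satisfies $\langle x,u_j+w\rangle\ge2\gamma'$. Also $\|u_j+w\|^2\le2(1+a)$. By Lemma 16 and (6),
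$$P_j(A(w,\gamma'))\le\frac1q\exp\Big(-\frac{d\gamma'^2}{1+a}\Big)\le d^2\exp\Big(-\ell\,\frac{1-a}{1+a}\Big).\tag{7}$$

Let $\mathcal G$ be the event that $\langle u_i,u_j\rangle\le1/(2\ell^2)$ for all $i\ne j$. Its complement has probability at most $k^2e^{-d/(8\ell^4)}=o(1)$.

On $\mathcal G$, every unit vector $w$ has $\langle u_j,w\rangle>1/\ell$ for fewer than $2\ell^2$ indices $j$. Indeed, if there are $N\ge1$ such indices, summing over them gives
$$\frac{N^2}{\ell^2}<\Big\|\sum u_j\Big\|^2\le N+\frac{N^2}{2\ell^2}.$$

Apply (7) with $a=1/\ell$ to the indices with $\langle u_j,w\rangle\le1/\ell$. Apply it with $a=1-b$ to those with $1/\ell<\langle u_j,w\rangle\le1-b$. On $\mathcal G$, we obtain simultaneously for all $w$
$$\sum_{j:\,\langle u_j,w\rangle\le1-b}P_j(A(w,\gamma'))\le kd^2e^{2-\ell}+2\ell^2d^{-3}\le d^{-2}.\tag{8}$$

*Step 2: the sample carries little information.* The density of $P$ with respect to $Q$ is $N(x)/(kq)$, where $N(x)$ is the number of caps $A(u_j,\gamma)$ containing $x$. Given the index of the cap that generated $x$, the other cap centres are independent of $x$. Under the joint law of $\mathbf u$ and $x$, we therefore have $\mathbb EN(x)=1+(k-1)q\le2$.

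By Jensen's inequality and (6), the mutual information satisfies
$$I(\mathbf u;x_1,\dots,x_n)\le n\,\mathbb E\,\mathrm{KL}(P\|Q)\le n\ln\frac2{kq}\le102\,n\ln d.\tag{9}$$

*Step 3: few caps are located.* Consider the cells opened by the end of round $n$, and keep only the first $n$ of them if there are more. Let $\mathcal W$ be the list of their directions. Say that cap $j$ is *located* if $\langle u_j,w\rangle>1-b$ for some $w\in\mathcal W$.

If $u_j$ were independent of $\mathcal W$, this event would have probability at most
$$n\varphi(1-b)\le n(2b)^{(d-1)/2}\le e^{-d\beta/3},$$
where we used $\ln n\le\ell\le d^{1/6}$. Data processing for relative entropy, applied to the indicator of the event, gives Fano's inequality:
$$\mathbb P(j\text{ is located})\le\frac{I(u_j;\mathcal W)+\ln2}{d\beta/3}.$$

The $u_j$ are independent, so $\sum_jI(u_j;\mathcal W)\le I(\mathbf u;\mathcal W)$. The list $\mathcal W$ is a function of $x_1,\dots,x_n$. By (9), the expected fraction of located caps is at most
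$$\frac{102L\ln d+\ln2}{d\beta/3}\le0.306+o(1).\tag{10}$$

*Step 4: counting cells.* Let $E$ be the union of the cells kept in Step 3. On $\mathcal G$, inequality (8) gives
$$P(E)\le\frac{\#\{\text{located caps}\}+nd^{-2}}k.$$
Since $nd^{-2}/k\le1/d$, it follows from (10) that $\mathbb EP(E)\le1/2$ for large $d$.

Let $E_t\subseteq E$ be the union of the kept cells that were opened before round $t$. This set is determined by the past. Given $\mathbf u$ and the past, $x_t$ has law $P$. Hence
$$\mathbb P(x_t\in E_t)=\mathbb EP(E_t)\le\mathbb EP(E)\le1/2.$$

Put $Y=\#\{t\le n:x_t\notin E_t\}$. If at least $n$ cells are opened by round $n$, then $M_T\ge n\ge Y$. Otherwise all of those cells are kept, and every round counted by $Y$ forces a new cell. In both cases $M_T\ge Y$, so $\mathbb EM_T\ge kL/2$.

It remains to estimate
$$\beta=\ln\Big(5+\frac{\ln k}{20\ln d}\Big).$$
If $k=\lfloor T/d\rfloor$, then $\ln k/\ln d\ge\tau-2$, and so $\beta\ge\ln(4+\tau/20)\ge\frac14\ln(1+\tau)$. Otherwise $\beta\ge\frac18\ln d$ for large $d$. Substituting into $L$ proves the theorem. ∎

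**Proof of Theorem 13.** Put $g=\lceil4\ln(4d^2)\rceil$. Choose $G=\lfloor d/g\rfloor$ disjoint groups of $g$ coordinates each.

Draw a centre $z^*\in[0,1]^d$ with independent uniform base-4 digits. Let $[l_i^h,r_i^h]$ be the interval of length $4^{-h}$ determined by the first $h$ digits of $z^*_i$.

To draw an instance, choose a uniform group and, independently, a level $h\ge1$ with probability $2^{-h}$. For each coordinate $i$ in that group, use a fair coin to set $x_i=l_i^h+1$ or $x_i=r_i^h-1$. Set all other coordinates to $0$. Every instance lies in $B(z^*)$.

Call an instance a *record* if its level exceeds the levels of all earlier instances from its group.

*Records are rarely covered.* Condition on all groups and levels, and consider a record of level $h$. Condition also on the earlier instances and on the first $h-1$ digits of the coordinates in its group. The $h$th digits of these coordinates remain independent and uniform.

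An existing cell with centre $z$ can cover the value $x_i=l_i^h+1$ only if $z_i\ge l_i^h$. It can cover $x_i=r_i^h-1$ only if $z_i\le r_i^h$. Moreover, $z_i$ lies in at most two of the four possible intervals. The probability of success in coordinate $i$ is therefore at most
$$\tfrac12\big(1+\mathbb P(l_i^h\le z_i\le r_i^h)\big)\le\tfrac34.$$
The coordinates are conditionally independent, so the cell covers the record with probability at most $(3/4)^g\le1/(4d^2)$.

Let $Y$ count the records of level at most $2d$ that, on arrival, are not covered by any of the first $2d^2$ cells opened. By the union bound, each record of level at most $2d$ is counted with probability at least $1/2$. There are at most $2dG\le2d^2$ such records. As in the preceding proof, it follows that $M_T\ge Y$.

*There are many records.* Put $u_h=2^{1-h}$. The intervals $[u_h,2u_h]$ with $h\ge2$ tile $(0,1]$. For $t\ge G$, instance $t$ is a record with probability
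$$\sum_{h\ge1}\frac{u_h}2\Big(1-\frac{u_h}G\Big)^{t-1}\ge\frac12\int_0^1\Big(1-\frac uG\Big)^{t-1}\mathrm du\ge\frac G{4t}.$$
The expected number of instances with level above $2d$ is $T4^{-d}\le1$. Since $T\ge d^2\ge G^2$,
$$\mathbb EM_T\ge\frac12\Big(\frac G4\ln\frac TG-1\Big)\ge\frac G{16}\ln T-\frac12.$$
As $G=\Theta(d/\ln d)$, this is $\Omega(d\tau)$. ∎

**Proof of Corollary 15.** The upper bound is Theorem 8. For the lower bound, put $d'=\lfloor\ln(1/\varepsilon)/(3\varepsilon)\rfloor$. For small $\varepsilon$, we have $1/\varepsilon\le d'\le\min\{d,T\}$, and hence $\varepsilon\le\ln d'/(3d')$.

Place the data in a $d'$-dimensional subspace. Projecting the rule's centres onto this subspace cannot increase their distances to the data. Theorem 11 therefore applies in dimension $d'$ and gives ratio $\Omega(d'/\ln d')=\Omega(1/\varepsilon)$. ∎
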